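# Faster Learning of Almost Unate DNF Using Divide and Conquer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies DNF formulas with $m$ terms over $n$ variables that are unate apart from $s$ terms and $r$ variables. Bshouty's divide and conquer algorithm learns them from membership and equivalence queries by building a decision tree with up to about $2^r n^s$ leaves. We give a deterministic algorithm that runs in time $\mathrm{poly}(n)\cdot m^{O(\sqrt{(s+r)\log m})}$. For a monotone DNF with $s$ additional terms the time is $\mathrm{poly}(n)\cdot m^{O(\sqrt{s\log s})}$.

The proof includes a deterministic polynomial time reduction from learning $m$-term DNF over $n$ variables to learning $m$-term DNF over $O(m\log m)$ variables.

## 1 Introduction

How much of its decision tree does a divide and conquer learner have to build? The algorithm of Bshouty [Bs97] branches whenever it finds a nonunate variable, and it learns a unate DNF at each leaf. Nothing learned in one branch is used in another, so the running time grows with the size of the tree.

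We improve this in two ways. The first is to learn a rule for branching. The number of additional terms that survive a short restriction is close to a polynomial of low degree, and every missed branching gives a linear inequality on the coefficients of this polynomial. The second is to divide the target into overlapping pieces. We show that $m$ pieces suffice, where each piece is the conjunction of a term and a DNF over $O(m\log m)$ variables.

The models are exact learning from membership and equivalence queries [A88] and PAC-learning [Val84] with membership queries. The next section lists the results and compares them with earlier work.

## 2 Results

Let $\mathcal U(m,s,r)$ be the class of DNF formulas with at most $m$ terms in which, after at most $s$ *extra* terms are set aside, at most $r$ variables occur with both signs. The terms that are not extra are called *regular*. Let $\mathcal M(m,s)$ be the subclass in which the regular terms are monotone. We prove the following.

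- A deterministic algorithm with membership and equivalence queries that learns $\mathcal U(m,s,r)$ in time
$$\mathrm{poly}(n)\cdot m^{O(\min\{s,\ \sqrt{s\log m}\})}\cdot 2^{O(\min\{r,\ \sqrt{r\log m}\,\log r\})}.$$

  This is the main result. The bound in [Bs97] is $2^r n^s\,\mathrm{poly}(n,m)$, and we know of no later improvement for this class. Up to logarithmic factors, both $s$ and $r$ are replaced by their square roots. For example, a unate DNF with $2^{(\log n)^{1/3}}$ terms, together with $O(\log n)$ arbitrary terms and $O(\log n)$ nonunate variables, is learnable in polynomial time.

- A deterministic algorithm with the same queries that learns $\mathcal M(m,s)$ in time $\mathrm{poly}(n)\cdot m^{O(\sqrt{s\log s})}$.

  These are the almost monotone DNF of [Bs93]. In [Bs93] and [Bs97] the exponent is linear in $s$, so for polynomial $m$ this is an improvement already for large constant $s$.

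- A deterministic polynomial time reduction, with membership queries, from learning $m$-term DNF over $n$ variables to learning $m$-term DNF over $O(m\log m)$ variables. It preserves the two classes above, and it holds in both the exact model and the PAC model.

  The closest statement we know is by Chen, Pires, Pitassi and Servedio [CPPS26]. For property testing, they cover most satisfying assignments of a DNF by pieces that are a term times a DNF over $\mathrm{poly}(m)$ variables.

- A deterministic algorithm with membership and equivalence queries that learns every $m$-term DNF in time $\mathrm{poly}(n)\cdot 2^{O(m^{1/3}\log^{7/3}m)}$.

  This follows from the reduction and [KS04]. The algorithms in [BR92, Bs93, Bs97] take time $\mathrm{poly}(n,2^m)$. The randomized algorithm of Alman, Nadimpalli, Patel and Servedio [ANPS25] takes time $\mathrm{poly}(n)\cdot2^{\tilde O(\sqrt m)}$.

Two limitations should be noted. The hypotheses in these algorithms are circuits built from threshold functions, while those in [Bs97] are DNF. Also, we do not get polynomial time when $m=n^{\Omega(1)}$ and $s$ is unbounded.

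## 3 Preliminaries

The target $f$ is a fixed DNF over $x_1,\dots,x_n$. The learner is given $m,s,r$, and we assume $2\le s\le m$ and $r\ge2$. Logarithms are to base 2.

A *membership query* at an assignment $a\in\{0,1\}^n$ returns $f(a)$. An *equivalence query* with a circuit $h$ returns "YES" if $h\equiv f$, and otherwise returns a counterexample. The counterexample is *positive* or *negative* according to the value of $f$. Our time bounds also bound the time to evaluate a hypothesis.

We regard a term as a set of literals on distinct variables, and write $\mathrm{var}(T)$ for the variables of $T$. Two terms are *consistent* if some assignment satisfies both. For a set of variables $V$, $a|_V$ is the term on $V$ that $a$ satisfies.

To *walk* from $b$ to $a$ is to flip, one at a time, the bits on which they differ. If a flip changes $f$ from 1 to 0, then every term of $f$ that was satisfied before the flip contains the literal that the flip made false.

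We use three known facts.

**Fact A** [BCWZ99]. *For an integer $q\ge1$ and $0<\epsilon<1/2$ there is a real polynomial $p$ of degree $d\le\min\{q,\,O(\sqrt{q\log(1/\epsilon)})\}$ with $p(0)=1$ and $|p(j)|\le\epsilon$ for $j=1,\dots,q$.*

By Newton's formula, for bits $z_1,z_2,\dots$ we have
$$p\Big(\sum_i z_i\Big)=\sum_{|I|\le d}c_{|I|}\prod_{i\in I}z_i,$$
where $c_j$ is the $j$-th forward difference of $p$ at 0. In particular $|c_j|\le2^j$.

**Fact B** [L88]. *Consider a sequence of labeled vectors in $\{0,1\}^D$. Suppose some real vector of $\ell_1$-norm at most $W$ has inner product at least $2/3$ with the positive vectors and at most $1/3$ with the negative ones. Then the deterministic on-line algorithm Winnow, given $W\ge1$, makes at most $\mathrm{poly}(W)\log(2D)$ mistakes on the sequence. Each step takes polynomial time.*

**Fact C** [NN93]. *For $\eta>0$ one can construct, in deterministic time $\mathrm{poly}(n,1/\eta)$, a multiset $\Omega\subseteq\{0,1\}^n$ such that every term with $t$ literals is satisfied by a fraction $2^{-t}\pm\eta$ of $\Omega$.*

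Any $\eta$-biased space has this property, because the Fourier coefficients of a term have $\ell_1$-norm 1.

## 4 Techniques and Results

### 4.1 Learning from membership and equivalence queries

In this subsection we prove the first two bounds of Section 2 with base $nm$ in place of $m$. The next subsection removes $n$ from the base.

For any assignment $a$, some $s$ of its bits suffice to falsify all the extra terms that $a$ falsifies. We would like a hypothesis that selects such bits without asking queries. To get one, we guess the signs of the regular terms and the number of extra terms that survive each short restriction.

Let $L=6s+1$. Let $p_0$ be the polynomial of Fact A for $q=L$ and $\epsilon=1/(24s)$. Its degree is $d_0=O(\sqrt{s\log s})$. A *guess* is a real vector $v$ with a coordinate $\sigma_\ell$ for each literal $\ell$, and a coordinate $w_I$ for each set $I$ of at most $d_0$ literals. For a term $y$ put
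$$\Phi(y)=\sum_{I\subseteq y,\ |I|\le d_0}w_I .$$

Consider the following inequalities. For every set of variables $R$,
$$\sum_{x_i\in R}(\sigma_{x_i}+\sigma_{\bar x_i})\le |R|+r. \tag{1}$$
For every term $y$ with $|y|\le L$,
$$\Phi(\emptyset)-\Phi(y)\le s+\tfrac1{12}. \tag{2}$$
Finally, let $|y|<L$ and let $\ell$ be a literal on a variable outside $y$. If some term of $f$ is consistent with $y$ and contains $\ell$, we require
$$\sigma_\ell+\Phi(y)-\Phi(y\cup\{\bar\ell\})\ge\tfrac{11}{12}. \tag{3}$$
A *refutation* of a guess is one of these inequalities that the guess violates by at least $1/12$.

**Lemma 1.** *There is a deterministic rule for updating the guess under which at most $(nm)^{O(d_0)}$ refutations can occur.*

**Proof.** We first give a guess $v^*$ that satisfies all the inequalities. Let $\sigma^*_\ell$ be 1 if $\ell$ occurs in a regular term and 0 otherwise. Then (1) holds. Choose the coordinates $w_I^*$ by expanding
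$$\Phi^*(y)=\sum_{T\text{ extra}}p_0\big(|\{\ell\in y:\bar\ell\in T\}|\big).$$
Then $|w_I^*|\le s2^{d_0}$.

For $|y|\le L$, the value $\Phi^*(y)$ is within $1/24$ of the number of extra terms consistent with $y$. This gives (2). This number cannot increase when $\bar\ell$ is added to $y$. If the term in (3) is extra then the number decreases, and if the term is regular then $\sigma_\ell^*=1$. This gives (3).

Let $\Delta=(2n+1)^{O(d_0)}$ be the number of coordinates, and start with $v=0$. A refutation provides a vector $e\in\{-1,0,1\}^\Delta$ with $\langle e,v^*-v\rangle\ge1/12$. We make the perceptron update $v\leftarrow v+e/(12\Delta)$. It decreases $\|v-v^*\|^2$ by at least
$$\frac{2}{144\Delta}-\frac{\Delta}{144\Delta^2}=\frac1{144\Delta}.$$
Since $\|v^*\|^2\le\Delta s^24^{d_0}$, the lemma follows. $\square$

The algorithm works in *rounds*. The guess is fixed during a round, and the round ends when the target is learned or the guess is refuted.

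At the start of a round, let $R$ be the set of variables for which both $\sigma_{x_i}$ and $\sigma_{\bar x_i}$ exceed $2/3$. If $|R|>3r$ then (1) is a refutation. So assume $|R|\le3r$. By complementing variables for the duration of the round, we may also assume that $\sigma_{\bar x_i}\le2/3$ for all $x_i\notin R$.

For the class $\mathcal M(m,s)$ we omit the coordinates $\sigma_\ell$ and read them as 0. Then $R=\emptyset$ and no variable is complemented. We will use (3) only when $\ell$ is a negated variable. Such a literal occurs only in extra terms, so Lemma 1 still applies.

Let $\mathrm{ones}(a)$ be the set of variables outside $R$ that are 1 in $a$. We define a monotone term $y(a)\subseteq\mathrm{ones}(a)$ as follows. Start with $y=\emptyset$. While $|y|<L$ and some $x_i\in\mathrm{ones}(a)\setminus y$ satisfies
$$\Phi(y\cup\{x_i\})\le\Phi(y)-\tfrac16,$$
add the first such variable to $y$. This computation asks no queries. The term $y(a)$ takes the place of the path of $a$ in the decision tree.

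**Lemma 2.** *Suppose we are given assignments $a,b$ that agree on $R$, with $y(a)\subseteq\mathrm{ones}(b)\subseteq\mathrm{ones}(a)$, $f(b)=1$ and $f(a)=0$. Then a refutation can be found with at most $n$ membership queries.*

**Proof.** If $|y(a)|=L$ then $\Phi(\emptyset)-\Phi(y(a))\ge s+1/6$, and (2) is a refutation.

Otherwise walk from $b$ to $a$ and find a variable $x_i$ whose flip changes $f$ from 1 to 0. A term that was satisfied before this flip contains $\bar x_i$ and is consistent with $y(a)$. So (3) applies to $y=y(a)$ and $\ell=\bar x_i$. The variable $x_i$ is in $\mathrm{ones}(a)$ but was not added to $y(a)$. Hence the left side of (3) is less than $2/3+1/6=10/12$. $\square$

For a term $T$ of $f$, let $T^+$ and $T^-$ be the sets of variables outside $R$ that occur in $T$ unnegated and negated, respectively. We say that $T$ *fits* $a$ if $a$ satisfies the literals of $T$ on $R$, and
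$$T^+\subseteq\mathrm{ones}(a),\qquad T^-\cap y(a)=\emptyset .$$

Let $f(a)=1$. Starting from $a$, change variables of $\mathrm{ones}(a)\setminus y(a)$ to 0, one at a time, as long as some such change keeps $f=1$. Let $b$ be the final assignment. The *record* of $a$ is the pair $(U,Y)$ with $Y=y(a)$ and $U=\mathrm{ones}(b)\setminus Y$. Any term $T$ satisfied by $b$ fits $a$, and it satisfies
$$U\subseteq T^+\subseteq U\cup Y,\qquad T^-\cap(U\cup Y)=\emptyset. \tag{4}$$
The first inclusion holds because flipping any variable of $U$ in $b$ makes $f$ zero. We say that a record *describes* $T$ if (4) holds.

We now run Winnow on features built from records. Three ideas in this step come from [ANPS25], which builds on [BR92]: finding most of a term by queries, approximating the rest by a polynomial, and restarting Winnow with more features.

**Lemma 3.** *Let $d=\min\{s,\sqrt{s\log m}\}$ and $\lambda=\min\{r,\sqrt{r\log m}\,\log r\}$. A round can be completed deterministically in time $(nm)^{O(d)}2^{O(\lambda)}$. For $\mathcal M(m,s)$ it can be completed in time $(nm)^{O(\sqrt{s\log s})}$.*

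**Proof.** Let $p_1$ and $p_2$ be the polynomials of Fact A for $\epsilon=1/(4m)$, with $q=L$ and $q=3r$ respectively. Let $p_3=p_1$. For $\mathcal M(m,s)$ take instead $p_2=1$ and $p_3=p_0$. Let $d_i$ be the degree of $p_i$.

A *feature* of the record $(U,Y)$ is a function of $a$ that is a product of

- the bit $[U\subseteq\mathrm{ones}(a)]$,
- a term with at most $d_1$ literals on $Y$,
- a term with at most $d_2$ literals on $R$, and
- at most $d_3$ of the bits $[x_i\in y(a)]$.

Since $s\le m$, the number of choices for the second factor is at most
$$(2L+1)^{d_1}=2^{O(\sqrt{s\log m}\,\log s)}\le m^{O(\sqrt{s\log s})}.$$
The third factor has at most $\min\{3^{3r},(6r+1)^{d_2}\}$ choices, and the fourth has at most $(n+1)^{d_3}$. Let $J$ be the product of these three bounds, and let $W=mJ2^{d_1+d_2+d_3}$. Both $J$ and $W$ are within the time bound of the lemma.

Suppose $(U,Y)$ describes $T$. Let $\nu_T(a)$ be the number of literals of $T$ on $R$ that $a$ falsifies, and put
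$$\psi_T(a)=[U\subseteq\mathrm{ones}(a)]\cdot p_1\big(|(T^+\cap Y)\setminus\mathrm{ones}(a)|\big)\cdot p_2\big(\nu_T(a)\big)\cdot p_3\big(|T^-\cap y(a)|\big).$$
If $T$ fits $a$ then $\psi_T(a)=1$. If not, then by (4) either the first factor is 0 or one of the three arguments is nonzero. In that case $|\psi_T(a)|\le1/(4m)$, with one exception. For $\mathcal M(m,s)$, a term with $T^-\neq\emptyset$ may have $|\psi_T(a)|$ as large as $1/(24s)$. There are at most $s$ such terms.

Given a list of records, choose one record for each term that the list describes, and let $\Psi=\sum_T\psi_T$ over these terms. Then $\Psi(a)$ is within $1/4+1/24<1/3$ of the number of described terms that fit $a$. Moreover, $\Psi$ is a linear combination of features with $\ell_1$-norm at most $W$.

There are at most $3^n$ possible records. So the mistake bound of Fact B is at most a number $\mu=\mathrm{poly}(W,n)$ that does not depend on the list.

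The round begins with an empty list and proceeds in *phases*. In each phase we start Winnow afresh on the features of the listed records and the constant feature 1. We ask equivalence queries with its hypotheses and give it the counterexamples.

For every negative counterexample $a$ and every listed record $(U,Y)$, we also query the assignment $b$ that agrees with $a$ on $R$ and has
$$\mathrm{ones}(b)=y(a)\cup\big((U\cup Y)\cap\mathrm{ones}(a)\big).$$
If $f(b)=1$ then Lemma 2 ends the round. By (4), this $b$ satisfies every term that is described by $(U,Y)$ and fits $a$. Therefore, as long as the round continues, $\Psi(a)\le1/3$ for every negative counterexample of the phase.

When $\mu+1$ counterexamples have been processed, we end the phase and add the records of all its positive counterexamples to the list. By Fact B, one of these positive counterexamples $a$ has $\Psi(a)<2/3$. No previously described term fits $a$, while the record of $a$ describes a term that fits $a$. So the list now describes a new term.

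At most $m$ phases can end in this way, and the list never holds more than $m(\mu+1)$ records. This gives the time bound. $\square$

Lemmas 1 and 3 give the following.

**Result 1** *With $d$ and $\lambda$ as in Lemma 3, the class $\mathcal U(m,s,r)$ is deterministically learnable from membership and equivalence queries in time $(nm)^{O(d)}2^{O(\lambda)}$. The class $\mathcal M(m,s)$ is deterministically learnable in time $(nm)^{O(\sqrt{s\log s})}$.*

### 4.2 Reducing the number of variables

In this subsection $f$ is any DNF with at most $m$ terms. The procedures in Lemmas 5 to 8 are deterministic, ask only membership queries, and run in time $\mathrm{poly}(n,m)$. Put
$$c=\lceil\log(2m^2)\rceil,\qquad\delta=2^{-c-1},\qquad\beta=(2c+1)m,$$
and let $\Omega$ be the multiset of Fact C for $\eta=2^{-2c-1}$.

For a term $K$ and $u\in\Omega$, let $K\circ u$ be the assignment that satisfies $K$ and agrees with $u$ outside $\mathrm{var}(K)$. All probabilities are over a uniform $u\in\Omega$. In particular, we can compute
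$$\rho(K)=\Pr[f(K\circ u)=1]$$
exactly. We call $K$ *live* if some term of $f$ is consistent with $K$ and has at most $c$ variables outside $\mathrm{var}(K)$.

**Lemma 4.** *Let $T$ have $t$ variables outside $\mathrm{var}(K)$, and let $\pi=\Pr[T(K\circ u)=1]$. If $\pi\ge1/m^2$ then $t\le c$. If $\pi\ge\delta/m^2$ then $t\le2c+1$. Furthermore,*
$$\rho(K)\ge1/m\ \Longrightarrow\ K\text{ is live}\ \Longrightarrow\ \rho(K)\ge\delta .$$

**Proof.** We have $\pi=0$ if $T$ is inconsistent with $K$, and $\pi=2^{-t}\pm\eta$ otherwise. The first two claims follow from $1/m^2\ge2^{1-c}$ and $\delta/m^2\ge2^{-2c}$. If $\rho(K)\ge1/m$ then some term of $f$ has $\pi\ge1/m^2$, so $K$ is live. If $K$ is live then $\rho(K)\ge2^{-c}-\eta\ge\delta$. $\square$

A *frame* is a pair $(S,H)$, where $S$ is a term and $H$ is a set of variables disjoint from $\mathrm{var}(S)$. The *function of the frame* is
$$g(a)=[\,S\cup a|_H\text{ is live}\,].$$
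This is a DNF over $H$. To obtain it, keep the terms of $f$ that are consistent with $S$ and have at most $c$ variables outside $\mathrm{var}(S)\cup H$, and delete their literals outside $H$.

The frame *captures* a term $T$ of $f$ if $S\subseteq T$ and $T$ has at most $c$ variables outside $\mathrm{var}(S)\cup H$. In that case $T$ implies $S\wedge g$. A captured term remains captured when $H$ grows.

A *defect* of the frame is an assignment $z$ with
$$f(z)=0,\qquad S(z)=1,\qquad\rho(S\cup z|_H)\ge\delta .$$
For any $a$ we can either evaluate $g(a)$ or find a defect. To do so, compute $\rho(S\cup a|_H)$. If it is less than $\delta$ then $g(a)=0$, and if it is 1 then $g(a)=1$. In the remaining case, one of the assignments just queried is a defect.

**Lemma 5.** *Given a defect, we can* repair *the frame by adding a nonempty set of variables to $H$, in such a way that any sequence of repairs of one frame adds at most $\beta$ variables in total.*

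**Proof.** Let $z$ be the defect and let $V=\mathrm{var}(S)\cup H$. For a set of variables $D$ disjoint from $V$, write $K_D=z|_{V\cup D}$. The *gain* of $x_i\in D$ is
$$\Pr\big[f(K_D\circ u)=0\ \text{ and }\ f(K_{D\setminus\{x_i\}}\circ u)=1\big].$$
Say that a term of $f$ *belongs* to $x_i$ if $x_i$ is the only variable on which the term contradicts $K_D$. In the event above, $K_{D\setminus\{x_i\}}\circ u$ satisfies a term that belongs to $x_i$. No term belongs to two variables. Hence at most $m$ variables have positive gain.

Start with $D$ equal to the set of all variables outside $V$, so that $\rho(K_D)=0$. While some variable of $D$ has gain less than $\delta/m$, remove a variable of least gain.

A removal increases $\rho(K_D)$ by at most the gain, and the least gain is 0 whenever $|D|>m$. So $\rho(K_D)<\delta$ throughout. Since $\rho(K_\emptyset)\ge\delta$, the process stops with $D\ne\emptyset$. We add this $D$ to $H$.

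Every $x_i\in D$ now has gain at least $\delta/m$. So some term that belongs to $x_i$ is satisfied by $K_{D\setminus\{x_i\}}\circ u$ with probability at least $\delta/m^2$. This term involves $x_i$, so by Lemma 4 it has at most $2c$ variables outside $V\cup D$. Different variables give different terms. Therefore the sum
$$\sum_{T}\min\{2c+1,\ |\mathrm{var}(T)\setminus V|\}$$
over the terms of $f$ decreases by at least $|D|$ when $D$ is added to $V$. This sum lies between 0 and $\beta$. $\square$

**Lemma 6.** *Given a live term $K$, we can find a term $K'\supseteq K$ with $|K'|\le|K|+\beta$ and $\rho(K')=1$.*

**Proof.** For each $u\in\Omega$ start with the frame $(K,\emptyset)$. While $\delta\le\rho(K\cup u|_H)<1$, we have a defect, and we repair the frame. By Lemma 5 this stops with $|H|\le\beta$.

Let $T$ be a term that shows $K$ is live. Since $2^{-c}>\eta$, some $u\in\Omega$ has $T(K\circ u)=1$. For this $u$ the term $K\cup u|_H$ is live for every $H$. So for this $u$ the process can stop only with $\rho(K\cup u|_H)=1$. $\square$

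The next lemma finds a frame that captures some term. It uses an observation from the monotone theory [Bs93]: the end of a maximal walk in a fixed direction is determined by any term that is satisfied there. We write $K-Z$ for $K$ without its literals on the variables $Z$.

**Lemma 7.** *Given $a$ with $f(a)=1$ and a set of variables $P$, we can find a frame $(S,H)$ with $|H|\le|P|+m+\beta$ and a set $E$ of assignments that agree with $a$ on $P$. The frame captures a term that is satisfied by some member of $E$.*

**Proof.** We maintain a term $K\supseteq a|_P$ with $\rho(K)=1$. At first $K$ consists of all $n$ literals that $a$ satisfies. For each new $K$ we set $Q=\emptyset$ and perform the following step.

For each $u\in\Omega$ start at $K\circ u$. Flip variables of $\mathrm{var}(K)\setminus(P\cup Q)$, each at most once, as long as some such flip keeps $f=1$. Let $b_u$ be the final assignment and let $Z_u$ be the set of flipped variables.

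Suppose that $f((K-Z_u)\circ u)=0$ for some $u$. Walk from $b_u$ to this assignment. Each flip returns a variable of $Z_u$ to its value in $K$, and the flip of some $x_i$ changes $f$ from 1 to 0. So some term of $f$ contradicts $K$ on $x_i$ and on no variable of $Q$. We add $x_i$ to $Q$ and repeat the step. Each addition increases the number of terms that contradict $K$ on $Q$, so $|Q|\le m$.

We may therefore assume that $f((K-Z_u)\circ u)=1$ for all $u$. Let $T_u$ be a term of $f$ satisfied by $b_u$. Consider a variable of $\mathrm{var}(K)\setminus(P\cup Q)$. If it was not flipped, then flipping it in $b_u$ makes $f$ zero, so $T_u$ contains its literal from $K$. If it was flipped, then $T_u$ does not contain that literal. Thus $T_u$ determines $Z_u$, and $Z_u$ takes at most $m$ values.

Let $Z$ be the most frequent value. Then $\rho(K-Z)\ge1/m$, so $K-Z$ is live. There are two cases.

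If $|Z|>\beta$, apply Lemma 6 to $K-Z$ and take the result as the new $K$. It contains $a|_P$ and is shorter than the old $K$. So this case occurs at most $n$ times.

If $|Z|\le\beta$, output
$$H=P\cup Q\cup Z,\qquad S=K-H,\qquad E=\{b_u:Z_u=Z\}.$$
When $Z_u=Z$ we have $b_u=K'\circ u$, where $K'$ is $K$ with its literals on $Z$ negated. For some term $T$, the event that $Z_u=Z$ and $T_u=T$ has probability at least $1/m^2$. This $T$ contains $S$. By Lemma 4 it has at most $c$ variables outside $\mathrm{var}(K')=\mathrm{var}(S)\cup H$. $\square$

It remains to make sure that the captured term is a new one. Suppose we have at most $m$ frames $(S_j,H_j)$ with functions $g_j$, and put
$$F=\bigvee_j(S_j\wedge g_j).$$

**Lemma 8.** *Given $a$ with $f(a)=1$ and $F(a)=0$, we can find either a defect of one of these frames, or a frame $(S,H)$ with $|H|\le(c+3)m+\beta$ that captures a term captured by none of them.*

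**Proof.** We stop if an evaluation of some $g_j$ finds a defect. So assume that all evaluations succeed.

Start with $P=\emptyset$ and apply Lemma 7. If $F$ is 0 on all of $E$, output the frame. The term it captures in Lemma 7 is new, because every previously captured term implies $F$.

Otherwise take $b\in E$ with $F(b)=1$ and walk from $b$ to $a$. We find an assignment $b'$ and a variable $x_i\notin P$ whose flip changes $F$ from 1 to 0. Note that $b'$ agrees with $a$ on $P$. Add $x_i$ to $P$ and apply Lemma 7 again.

To bound $|P|$, take $j$ with $S_j(b')=g_j(b')=1$. The flip makes one of these two values zero.

If $x_i\in\mathrm{var}(S_j)$, then $S_j$ is consistent with $a|_P$ before $x_i$ is added and inconsistent with it afterwards. This happens at most once for each frame.

Otherwise the flip makes $g_j$ zero. Let $T$ be a term of $f$ that shows $g_j(b')=1$. Then $T$ contradicts $a$ on $x_i$. Also, $b'$ satisfies all but at most $c$ literals of $T$. So before $x_i$ is added, $T$ contradicts $a$ on at most $c$ variables of $P$, and the addition increases this number. This happens at most $c+1$ times for each term.

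Hence $|P|\le(c+2)m$, and Lemma 7 gives the bound on $|H|$. $\square$

Let
$$N=(c+3)m+2\beta=5(c+1)m=O(m\log m).$$
Call a class of DNF formulas *hereditary* if it is closed under deleting terms, deleting literals and renaming variables.

**Result 2** *Let $C$ be a hereditary class of DNF formulas with at most $m$ terms. Suppose a deterministic algorithm $A$ learns the members of $C$ over at most $N$ variables from membership and equivalence queries in time $t$. Then the members of $C$ over $n$ variables are deterministically learnable from these queries in time $\mathrm{poly}(n,m,t)$. Each hypothesis is a disjunction of at most $m$ functions $S_j\wedge h_j$, where $S_j$ is a term and $h_j$ is a hypothesis of $A$.*

**Proof.** We start with no frames and work in *stages*. A stage ends when a frame is created, or when a defect is found and its frame is repaired.

Frames are created only by Lemma 8, so there are at most $m$ of them. By Lemma 5 each is repaired at most $\beta$ times, and $|H_j|\le N$ always holds. Thus there are at most $m(\beta+1)+1$ stages.

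In a stage we run a fresh copy $A_j$ of $A$ for each $g_j$. The function $g_j$ is in $C$ because $C$ is hereditary. We answer the membership queries of $A_j$ by evaluating $g_j$.

As in [Bs97], the equivalence queries of the copies are merged. When every $A_j$ has proposed a hypothesis $h_j$, we ask an equivalence query with $h=\bigvee_j(S_j\wedge h_j)$. If the answer is "YES" we are done. Given a counterexample $a$, we evaluate all the $g_j(a)$. Unless this finds a defect, one of three cases holds.

1. $h_j(a)\ne g_j(a)$ for some $j$. We give $a|_{H_j}$ to $A_j$ as a counterexample.
2. All $h_j(a)=g_j(a)$ and $f(a)=0$. Then $S_j(a)=g_j(a)=1$ for some $j$, and by Lemma 4, $a$ is a defect of that frame.
3. All $h_j(a)=g_j(a)$ and $f(a)=1$. Then $F(a)=0$ and we apply Lemma 8.

Every answer given to $A_j$ is correct for $g_j$. So the first case occurs at most $mt$ times in a stage. The other two cases end the stage. $\square$

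The classes $\mathcal U(m,s,r)$ and $\mathcal M(m,s)$ are hereditary. Taking $A$ to be the algorithm of Result 1 gives the main result.

**Result 3** *The class $\mathcal U(m,s,r)$ is deterministically learnable from membership and equivalence queries in time*
$$\mathrm{poly}(n)\cdot m^{O(\min\{s,\ \sqrt{s\log m}\})}\cdot 2^{O(\min\{r,\ \sqrt{r\log m}\,\log r\})}.$$
*The class $\mathcal M(m,s)$ is deterministically learnable from these queries in time $\mathrm{poly}(n)\cdot m^{O(\sqrt{s\log s})}$.*

Over $N$ variables we may replace $r$ by $\min\{r,N\}$, so that $\log r=O(\log m)$. This gives the simpler bound stated in the abstract.

Klivans and Servedio [KS04] prove that an $m$-term DNF over $N$ variables is a polynomial threshold function of degree $O(N^{1/3}\log m)$. Halfspaces over $\{0,1\}^D$ are deterministically learnable from equivalence queries in time $\mathrm{poly}(D)$ [MT94]. Together these give an algorithm $A$ with $t=2^{O(N^{1/3}\log m\log N)}$, and Result 2 implies the following.

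**Result 4** *The class of $m$-term DNF is deterministically learnable from membership and equivalence queries in time $\mathrm{poly}(n)\cdot2^{O(m^{1/3}\log^{7/3}m)}$. This is polynomial for $m=O(\log^3n/(\log\log n)^7)$.*

### 4.3 PAC Learning with membership queries

By [A88], Results 3 and 4 also give PAC algorithms with membership queries under any distribution. The reduction applies as well when the algorithm for few variables is only a PAC algorithm. Let $\tau=m(\beta+1)+1$ be the bound on the number of stages.

**Result 5** *Let $C$ be a hereditary class of DNF formulas with at most $m$ terms. Suppose an algorithm $A$ PAC-learns the members of $C$ over at most $N$ variables under any distribution, with or without membership queries, to error $\epsilon/(2m)$ with failure probability $\gamma/(2m\tau)$ in time $t$. Then the members of $C$ over $n$ variables are PAC-learnable with membership queries under any distribution, to error $\epsilon$ with failure probability $\gamma$, in time $\mathrm{poly}(n,m,t,1/\epsilon,\log(1/\gamma))$.*

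**Proof.** We use the stages of Result 2. As before, finding a defect ends the stage.

A stage begins by comparing $F$ with $f$ on $\lceil(2/\epsilon)\ln(2\tau/\gamma)\rceil$ fresh examples. A disagreement is handled as in cases 2 and 3 above. If there is none, we run $A$ for each $g_j$ on fresh examples, restricted to $H_j$ and relabeled by $g_j$. Membership queries are answered by evaluating $g_j$. If all these runs finish, we output $\bigvee_j(S_j\wedge h_j)$.

Fix a stage. An $F$ with error greater than $\epsilon/2$ passes the comparison with probability at most $\gamma/(2\tau)$. Until it is interrupted, each run of $A$ is distributed as a run with correct oracles for $g_j$. So the probability that some run finishes with error greater than $\epsilon/(2m)$ is at most $\gamma/(2\tau)$.

With probability at least $1-\gamma$, neither event occurs in any stage. The output then has error at most $\epsilon/2+m\cdot\epsilon/(2m)=\epsilon$. $\square$

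In particular, let $\alpha>0$ be a constant. Any PAC algorithm that learns $N$-term DNF over $N$ variables in time $2^{\tilde O(N^\alpha)}$ gives a PAC algorithm with membership queries that learns $m$-term DNF over $n$ variables in time $\mathrm{poly}(n)\cdot2^{\tilde O(m^\alpha)}$. Both bounds omit a factor polynomial in $1/\epsilon$ and $1/\gamma$.
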